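\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\argmin}{\mathop{\rm argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{The Pass Complexity of Convex Models with Linear Predictors:\\ Logarithmic Rates and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated Newton methods with inexact Hessians minimize a regularized empirical risk in $\tilde O(\epsilon^{-2/7})$ passes over the losses, which is optimal for general convex functions with Lipschitz Hessian. We study the problems to which these methods are applied, where each of the $n$ losses depends on $k$ linear predictors. For $k=1$, we give a deterministic method that needs only $O(\log(1/\epsilon))$ passes. The bound is optimal, does not depend on $n$ or on the dimension, allows any convex regularizer, and requires neither smoothness nor strong convexity. For $k=2$, we show that $O(\log^3(1/\epsilon))$ passes suffice. For $k=3$, we prove that polynomially many passes are necessary, even for randomized methods that know the data and receive derivatives of all orders. Polylogarithmic pass complexity is therefore possible exactly when $k\le 2$.
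\end{abstract}

\section{Introduction}\label{sec:intro}
We study the composite convex problem
\begin{equation}\label{eq:main}
f^*=\min_{x\in\R^d}\ f(x):=g(x)+h(x),\qquad g(x)=\frac1n\sum_{i=1}^n\phi_i(A_ix),
\end{equation}
where the matrices $A_i\in\R^{k\times d}$ are the data, $h$ is a known convex regularizer, and the convex losses $\phi_i$ are accessed through an oracle. When $k=1$ we write $A_ix=a_i^Tx$. This case contains logistic regression, support vector machines, robust regression and separable convex programming.

For a convex $g$ with Lipschitz Hessian, the accelerated Newton proximal extragradient (A-NPE) method of Monteiro and Svaiter \cite{MS} needs $\tilde O(\epsilon^{-2/7})$ oracle calls. Arjevani et al.\ \cite{ASS} proved that the exponent is optimal, and the logarithmic factor was later removed \cite{CHJJS,KG}. Huang, Jiang and Jiang \cite{HJJ} showed that the rate survives inexact Hessians. They proposed sketching for objectives of the form \eqref{eq:main} with $k=1$, analyzed sub-sampling for finite sums, and tested their IA-NPE method on logistic regression. Since then, Chen et al.\ \cite{AINE} have found the optimal dependence on the Hessian error. For finite sums, variance reduction has lowered the number of component evaluations to $\tilde O(n+n^{6/7}\epsilon^{-2/7})$ under average smoothness \cite{TK} and to $\tilde O(n+n^{5/7}\epsilon^{-2/7})$ under individual smoothness and convexity \cite{ZCLZ}.

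Each iteration of IA-NPE computes a full gradient, so it makes a pass over the $n$ losses, and then minimizes a convex model plus $h$. The method is near-optimal in the sense that it matches a lower bound for general $g$. That lower bound works by hiding directions from the algorithm. In \eqref{eq:main}, however, the directions are the data, and the sketches of \cite{HJJ} use them explicitly. This leaves open how many passes \eqref{eq:main} really requires.

Several lines of work exploit this structure. Ball-oracle acceleration \cite{ball} solves logistic regression with polylogarithmic dependence on $1/\epsilon$, but with polynomial dependence on the distance to the solution. Iterative refinement \cite{AKPS,JLLS} gives linear rates for $\ell_p$-type losses under growth conditions. For arbitrary convex losses and linear constraints, Hochbaum and Shanthikumar \cite{HS} solve logarithmically many linear programs. They obtain accuracy in the argument, but each stage evaluates every loss on a grid whose size grows with $n$ and with the largest subdeterminant of the constraints. The closest result is that of Dong et al.\ \cite{DJLPY}, who minimize a sum of convex functions of $d_i$ variables with $\tilde O(\sum_i d_i\log(1/\epsilon))$ oracle calls. Their calls are made one at a time, so the resulting bound on the number of passes is at least linear in $n$.

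We show that the answer depends sharply on $k$. Let $G$ be the Lipschitz constant of the losses and $R$ the radius of the domain.
\begin{itemize}
\item For $k=1$, the pass complexity is $\Theta(\log(GR/\epsilon))$ (Theorem~\ref{thm:one}). If the data are unknown and all components must be evaluated at a common point, a randomized variant loses only one more logarithmic factor (Theorem~\ref{thm:blind}).
\item For $k=2$, $O(\log^3(GR/\epsilon))$ passes suffice (Theorem~\ref{thm:two}).
\item For $k\ge3$, accuracy $n^{-11}$ requires $n^{1/22}$ passes, even with smooth losses, randomization and derivatives of all orders (Theorem~\ref{thm:three}). In particular, nearly linear oracle complexity as in \cite{DJLPY} cannot be achieved for \eqref{eq:main} in polylogarithmically many rounds.
\end{itemize}
These are statements about oracle complexity. Our subproblem is a piecewise linear model plus $h$, which usually costs more than a Newton step, and we do not claim a better running time when the losses are cheap explicit formulas. We also do not claim that the exponents for $k=2$ and $k=3$ are tight.

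The upper bounds come from a \emph{graded cutting-plane} (GCP) method. Its model is the multicut version \cite{BL} of Kelley's model \cite{Kelley}, and its damped step resembles in-out stabilization \cite{BN}. The new ingredient is the choice of evaluation points, which surround each current predictor at all distance scales. The lower bound embeds pointer chasing \cite{NW} in a convex program. Unlike the parallel lower bounds that originate with Nemirovski \cite{Nem94}, it cannot hide any direction. It instead spreads each pointer over many losses by means of a combinatorial design.

Section~\ref{sec:pre} fixes the oracle model. Section~\ref{sec:overview} presents the GCP method, Section~\ref{sec:probe} analyzes its probing procedures, and Section~\ref{sec:conv} proves the upper bounds. Section~\ref{sec:blind} treats unknown data, and Section~\ref{sec:lower} proves the lower bound. The proofs of the technical lemmas are in the appendix.

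\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $[t]_+=\max\{t,0\}$. A \emph{dyadic scale} is a number $2^q$ with $q\in\mathbb Z$. A point $x$ is \emph{$\epsilon$-optimal} if $f(x)-f^*\le\epsilon$.

\begin{assumption}\label{as:main}
Problem \eqref{eq:main} satisfies the following:
\begin{itemize}
\item $\|A_i\|\le1$, and $\phi_i:\R^k\to\R$ is convex and $G$-Lipschitz, for every $i$.
\item $h$ is proper, closed and convex, and $\dom h\subseteq\{x:\|x\|\le R\}$.
\end{itemize}
\end{assumption}
An unconstrained problem is covered by adding to $h$ the indicator of a ball that contains a solution. Theorems~\ref{thm:one} and~\ref{thm:two} use the Lipschitz bound only on a neighborhood of $[-3R,3R]^k$, where every finite convex loss has one. Throughout, $0<\epsilon\le GR/2$.

\begin{definition}\label{def:pass}
A \emph{query} $(i,t)$ returns $\phi_i(t)$ and some $v\in\partial\phi_i(t)$. The affine function $\phi_i(t)+\langle v,\cdot-t\rangle$ is the \emph{tangent} obtained from the query. A \emph{round} is a batch of at most $n$ queries, all chosen before any of them is answered. A \emph{pass} is a round with at most one query to each loss.
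\end{definition}
Our upper bounds count passes, while the lower bound allows general rounds. Except in Section~\ref{sec:blind}, the data are known to the algorithm.

\begin{definition}\label{def:model}
At any moment, $\psi_i$ denotes the maximum of all tangents of $\phi_i$ obtained so far, and the \emph{lower model} is
\[
m(x)=\frac1n\sum_{i=1}^n\psi_i(A_ix)+h(x).
\]
\end{definition}
Each $\psi_i$ is convex and $G$-Lipschitz. We have $\psi_i\le\phi_i$, with equality at the queried points, and hence $\min m\le f^*$.

All our methods start with the same \emph{initial pass}: query every loss at $0$ and take $x_0\in\argmin m$. Since $\phi_i(t)-\psi_i(t)\le2G\|t\|$, this gives
\begin{equation}\label{eq:init}
f(x_0)-f^*\le f(x_0)-m(x_0)\le2GR .
\end{equation}

The next lemma says that a damped step makes the progress predicted by the model, provided the model is accurate at one point further along the same ray.

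\begin{lemma}\label{lem:transfer}
Let $\psi\le\phi$ be finite convex functions on $\R^k$. Let $t,u\in\R^k$, $0<\alpha\le\theta\le1$ and $q=t+\theta u$. Then
\begin{equation}\label{eq:transfer}
\phi(t+\alpha u)\le(1-\alpha)\phi(t)+\alpha\psi(t+u)+\big(\phi(q)-\psi(q)\big).
\end{equation}
If both functions are $G$-Lipschitz and $\psi(t)=\phi(t)$, the last term may be replaced by $2\alpha G\|u\|$.
\end{lemma}
The step size $\alpha$ must be the same for all losses, but $\theta$ may differ from one loss to another.

\section{Overview of the GCP Method}\label{sec:overview}
\subsection{One Predictor}
We do not know in advance in which direction, or how far, the model minimizer will move a predictor $t=a_i^Tx$. To apply Lemma~\ref{lem:transfer}, we therefore want a queried point on each side of $t$ at every scale. Renewing all these points in each iteration would cost a logarithmic factor.

Algorithm~\ref{alg:one} avoids this in two ways. Each loss has a radius $r$, and scales far below $r$ are ignored. Each loss also has an odometer $C$, which bounds the distance traveled by its predictor. A scale $s$ is renewed when the odometer passes an odd multiple of $s/4$, so that large scales are renewed rarely and at different times.

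\begin{algorithm}[ht]
\caption{The GCP Method for $k=1$}\label{alg:one}
\begin{algorithmic}
\STATE \textbf{Initialization:} choose $\delta\ge0$, make the initial pass, and set $r_{i,0}=R$, $C_{i,-1}=0$.
\FOR{$j=0,1,2,\dots$}
\STATE For every $i$, set $t_{i,j}=a_i^Tx_j$ and $C_{i,j}=C_{i,j-1}+r_{i,j}$.
\STATE Let $S_{i,j}$ be the set of dyadic scales $s\in[r_{i,j}/16,\,2R]$ such that $(C_{i,j-1},C_{i,j}]$ contains an odd multiple of $s/4$.
\STATE Query $\phi_i$ at $t_{i,j}$ and at $t_{i,j}\pm s$ for all $s\in S_{i,j}$.
\STATE Find $\tilde x_j$ with $m(\tilde x_j)\le\min m+\delta$, and set
\[
x_{j+1}=x_j+\tfrac1{12}(\tilde x_j-x_j),\qquad
r_{i,j+1}=\max\big\{\tfrac12r_{i,j},\ |a_i^T(x_{j+1}-x_j)|\big\}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Two Predictors}
In the plane, the two points at scale $s$ are replaced by the boundary of a square. The model cannot be exact on the whole boundary. It will be enough to make its error small \emph{relative} to $\phi_i-\ell_i$, where $\ell_i$ is an affine minorant taken from the dual solution of the previous subproblem. Algorithm~\ref{alg:two} achieves this with the one-dimensional search in Algorithm~\ref{alg:sweep}.

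\begin{algorithm}[ht]
\caption{The GCP Method for $k=2$}\label{alg:two}
\begin{algorithmic}
\STATE \textbf{Initialization:} make the initial pass, and set $\ell_i=\psi_i$ and $\underline f_0=m(x_0)$.
\FOR{$j=0,1,2,\dots$}
\STATE If $f(x_j)-\underline f_j\le\epsilon$, stop and output $x_j$. (Evaluating $f(x_j)$ queries each $\phi_i$ at $A_ix_j$.)
\STATE For every $i$ and every dyadic scale $s\in[\epsilon/(40G),\,2R]$, sweep each side of the square $\{z:\|z-A_ix_j\|_\infty=s\}$ from both ends, using $\phi_i$ and $\ell_i$.
\STATE Find $\tilde x_j\in\argmin m$ and $v_i\in\partial\psi_i(A_i\tilde x_j)$ with $-\frac1n\sum_iA_i^Tv_i\in\partial h(\tilde x_j)$.
\STATE Set $\ell_i=\psi_i(A_i\tilde x_j)+\langle v_i,\cdot-A_i\tilde x_j\rangle$, $\ \underline f_{j+1}=m(\tilde x_j)$, and $x_{j+1}=\frac12(x_j+\tilde x_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{The Sweep}\label{alg:sweep}
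\begin{algorithmic}
\STATE \textbf{Input:} a loss $\phi$, an affine $\ell\le\phi$, and a segment $z(\tau)=z_0+\tau e$, $0\le\tau\le\lambda$, with $\|e\|=1$.
\STATE Write $\Phi(\tau)=\phi(z(\tau))-\ell(z(\tau))+\epsilon$, and set $\tau=0$.
\WHILE{$\tau\le\lambda$}
\STATE Query $\phi$ at $z(\tau)$, obtain a subgradient $v$, and set $\sigma=\langle\nabla\ell-v,e\rangle$.
\STATE If $\sigma\le0$, stop. Otherwise set $\tau\leftarrow\tau+\Phi(\tau)/(13\sigma)$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

The multipliers $v_i$ in Algorithm~\ref{alg:two} exist by the subdifferential sum rule, because the functions $\psi_i$ are finite everywhere.

\section{Complexity of the Probing Procedures}\label{sec:probe}
\subsection{Analysis of the Odometer}
A constant number of queries per iteration keeps all relevant scales covered.

\begin{proposition}\label{prop:odometer}
In Algorithm~\ref{alg:one}, the following hold for all $i$ and $j$.
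\begin{itemize}
\item[(a)] $|S_{i,j}|\le8$. Hence an iteration takes at most $17$ passes.
\item[(b)] If $3r_{i,j}/16\le|u|\le2R$, then before $\tilde x_j$ is computed, $\phi_i$ has been queried at a point $t_{i,j}+\theta u$ with $\theta\in[1/6,1]$.
\end{itemize}
\end{proposition}
\begin{proof}
We drop the index $i$.

(a) The interval $[r_j/16,2r_j]$ contains at most six dyadic scales. Let $s_0$ be the smallest dyadic scale above $2r_j$. For a dyadic $s\ge s_0$, an odd multiple of $s/4$ is a multiple of $s_0/4>r_j/2$. The interval $(C_{j-1},C_j]$ has length $r_j$, so it contains at most two multiples of $s_0/4$. Each of them is an odd multiple of $s/4$ for only one dyadic $s$. This gives at most two more scales.

(b) Let $s$ be the dyadic scale in $(|u|/3,2|u|/3]$, so that $r_j/16<s\le2R$. Let $l\le j$ be the last index for which $(C_{l-1},C_l]$ contains an odd multiple of $s/4$. It exists because $s/4\in(0,R]=(C_{-1},C_0]$. The interval $(C_l,C_j]$ contains no such multiple, and therefore
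\[
|t_j-t_l|\le r_{l+1}+\dots+r_j=C_j-C_l<s/2 .
\]
If $l<j$, this also gives $r_l\le2r_{l+1}<s$. Thus $s\ge r_l/16$ whether or not $l=j$, and $s\in S_l$. The point $t_l+\operatorname{sign}(u)s$ was queried in iteration $l$. Its distance from $t_j$ in the direction of $u$ lies in $(s/2,3s/2)\subseteq(|u|/6,|u|)$.
\end{proof}

\subsection{Analysis of the Sweep}
The sweep is a damped Newton iteration on a positive convex function. We bound its length by an argument of Radzik \cite{Radzik}: each step reduces either the value or the slope by a constant factor.

\begin{lemma}\label{lem:sweep}
Let $\phi$ be convex, let $\ell\le\phi$ be affine, and let both be $G$-Lipschitz. A sweep of a segment of length $\lambda\le4R$ makes $O(\log(GR/\epsilon))$ queries. After the segment has been swept from both ends, the maximum $\psi$ of the tangents satisfies
\begin{equation}\label{eq:sweep}
\phi(q)-\psi(q)\le\tfrac1{12}\big(\psi(q)-\ell(q)+\epsilon\big)
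\end{equation}
at every point $q$ of the segment.
\end{lemma}

\section{Complexity Analysis of the GCP Method}\label{sec:conv}
\subsection{The Optimal Rate for One Predictor}
It remains to control the error caused by the ignored small scales. We show that, on average over the losses, it contracts together with the objective gap.

\begin{theorem}\label{thm:one}
Under Assumption~\ref{as:main} with $k=1$, the iterates of Algorithm~\ref{alg:one} satisfy
\[
f(x_j)-f^*\le3GR\,(23/24)^j+3\delta .
\]
In particular, with $\delta\le\epsilon/6$ it finds an $\epsilon$-optimal point in at most $1+17\lceil24\ln(6GR/\epsilon)\rceil$ passes.
\end{theorem}
\begin{proof}
Let $x^*$ be a minimizer and $t_i^*=a_i^Tx^*$. Choose $v_i^*\in\partial\phi_i(t_i^*)$ with $-\frac1n\sum_iv_i^*a_i\in\partial h(x^*)$. The functions
\[
D_i(t)=\phi_i(t)-\phi_i(t_i^*)-v_i^*(t-t_i^*)
\]
are convex and nonnegative. The subgradient inequality for $h$ gives
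\begin{equation}\label{eq:bregman}
\frac1n\sum_iD_i(a_i^Tx)\le f(x)-f^*\qquad\text{for all }x.
\end{equation}
Define
\[
E_j=f(x_j)-f^*,\qquad W_{i,j}=D_i(t_{i,j}+r_{i,j})+D_i(t_{i,j}-r_{i,j}),\qquad W_j=\frac1n\sum_iW_{i,j}.
\]
Let $y=x_j+\frac16(\tilde x_j-x_j)$, so that $x_{j+1}=\frac12(x_j+y)$.

We first bound $f(y)$. Fix $i$ and write $t=t_{i,j}$, $r=r_{i,j}$ and $u=a_i^T(\tilde x_j-x_j)$. Note that $|u|\le2R$. We claim that
\begin{equation}\label{eq:oneloss}
\phi_i(t+u/6)\le\tfrac56\phi_i(t)+\tfrac16\psi_i(t+u)+\tfrac1{32}W_{i,j}.
\end{equation}
If $|u|\ge3r/16$, this follows from Proposition~\ref{prop:odometer}(b) and Lemma~\ref{lem:transfer}, even without the last term. Otherwise $|u|/6<r/32$. Let $b$ be $\phi_i$ minus its tangent at $t$. This function is convex, nonnegative and zero at $t$, so
\begin{align*}
(\phi_i-\psi_i)(t+u/6)\le b(t+u/6)&\le\tfrac1{32}\big(b(t+r)+b(t-r)\big)\\
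&=\tfrac1{32}\big(W_{i,j}-2D_i(t)\big)\le\tfrac1{32}W_{i,j}.
\end{align*}
The equality holds because $b-D_i$ is affine. Lemma~\ref{lem:transfer} with $\theta=\alpha=1/6$ now gives \eqref{eq:oneloss}.

Average \eqref{eq:oneloss} over $i$, and use the convexity of $h$ and $m(\tilde x_j)\le f^*+\delta$. We obtain
\begin{equation}\label{eq:U}
f(y)-f^*\le U:=\tfrac56E_j+\tfrac1{32}W_j+\tfrac16\delta,\qquad E_{j+1}\le\tfrac12E_j+\tfrac12U .
\end{equation}

Next we bound $W_{j+1}$. Let $t'=a_i^Ty$. If $r_{i,j+1}=r/2$, then $t_{i,j+1}\pm r_{i,j+1}$ is the midpoint of $t\pm r$ and $t'$. Otherwise $r_{i,j+1}=|t_{i,j+1}-t|$, the two points $t_{i,j+1}\pm r_{i,j+1}$ are $t$ and $t'$, and we use $D_i(t)\le W_{i,j}/2$. In both cases convexity yields $W_{i,j+1}\le\frac12W_{i,j}+D_i(t')$. By \eqref{eq:bregman} and \eqref{eq:U},
\[
W_{j+1}\le\tfrac12W_j+U .
\]
Hence $P_j=E_j+W_j/20$ satisfies
\[
P_{j+1}\le\frac12E_j+\frac1{40}W_j+\frac{11}{20}U
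=\frac{23}{24}E_j+\frac{27}{32}\cdot\frac{W_j}{20}+\frac{11}{120}\delta
\le\frac{23}{24}P_j+\frac\delta8 .
\]
Finally, $D_i(t)\le2G|t-t_i^*|$ gives $W_0\le12GR$, so $P_0\le3GR$ by \eqref{eq:init}. This proves the rate, and Proposition~\ref{prop:odometer}(a) gives the number of passes.
\end{proof}

\begin{remark}
Already for $n=d=1$, minimizing a $G$-Lipschitz convex function on $[-R,R]$ takes $\Omega(\log(GR/\epsilon))$ queries, for deterministic methods \cite{NY} and for randomized ones \cite{BGP}. The worst-case pass complexity for $k=1$ is therefore $\Theta(\log(GR/\epsilon))$. Up to a constant, $n$ arbitrarily coupled losses need no more passes than a single bisection.
\end{remark}

\begin{remark}
If $h$ is polyhedral, each subproblem is a linear program. Theorem~\ref{thm:one} then reduces separable convex minimization to $O(\log(GR/\epsilon))$ linear programs with $O(\log(GR/\epsilon))$ pieces per loss, with no dependence on subdeterminants.
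\end{remark}

\subsection{Total Complexity for Two Predictors}
\begin{theorem}\label{thm:two}
Under Assumption~\ref{as:main} with $k=2$, Algorithm~\ref{alg:two} outputs an $\epsilon$-optimal point after $O(\log(GR/\epsilon))$ iterations and $O(\log^3(GR/\epsilon))$ passes.
\end{theorem}
\begin{proof}
Let $\ell_i$ be the minorants at the start of iteration $j$, and let $\underline m(x)=\frac1n\sum_i\ell_i(A_ix)+h(x)$. The choice of the multipliers gives $\min\underline m=\underline f_j$. Each $\ell_i$ is $G$-Lipschitz, and $\ell_i\le\psi_i$ because the functions $\psi_i$ only increase. Thus $\underline f_j\le\underline f_{j+1}\le f^*$, and the stopping test is valid. Let $\Delta_j=f(x_j)-\underline f_j$. By \eqref{eq:init}, $\Delta_0\le2GR$. We show that $\Delta_{j+1}\le\frac34\Delta_j$ whenever $\Delta_j>\epsilon$.

Fix $i$, and write $t=A_ix_j$, $u=A_i(\tilde x_j-x_j)$ and
\[
V_i=(\phi_i-\ell_i)(t)+(\psi_i-\ell_i)(t+u)\ge0 .
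\]
We claim that
\begin{equation}\label{eq:twoloss}
\phi_i(t+u/2)\le\tfrac12\phi_i(t)+\tfrac12\psi_i(t+u)+\tfrac1{12}(V_i+\epsilon).
\end{equation}
If $\|u\|_\infty<\epsilon/(20G)$, then $G\|u\|\le\epsilon/12$, and the second part of Lemma~\ref{lem:transfer} applies. Otherwise the dyadic scale in $(\|u\|_\infty/2,\|u\|_\infty]$ has been swept, so some $q=t+\theta u$ with $\theta\in(1/2,1]$ satisfies \eqref{eq:sweep}. Since $\psi_i-\ell_i$ is convex and nonnegative, $(\psi_i-\ell_i)(q)\le V_i$. Lemma~\ref{lem:transfer} then gives \eqref{eq:twoloss}.

The errors $V_i$ are small on average:
\[
\frac1n\sum_iV_i=\big(f(x_j)-\underline m(x_j)\big)+\big(m(\tilde x_j)-\underline m(\tilde x_j)\big)\le2\Delta_j .
\]
Averaging \eqref{eq:twoloss} and using the convexity of $h$, we get
\[
f(x_{j+1})\le\tfrac12f(x_j)+\tfrac12\underline f_{j+1}+\tfrac14\Delta_j .
\]
Subtracting $\underline f_{j+1}$ and using $\underline f_{j+1}\ge\underline f_j$ gives $\Delta_{j+1}\le\frac34\Delta_j$.

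In one iteration each loss undergoes $O(\log(GR/\epsilon))$ sweeps, and each sweep makes $O(\log(GR/\epsilon))$ queries by Lemma~\ref{lem:sweep}. The sweeps of different losses do not interact, so they can share the same passes.
\end{proof}

\section{A Subroutine for Unknown Data}\label{sec:blind}
Let $k=1$ and $g_i(x)=\phi_i(a_i^Tx)$. Suppose now that the vectors $a_i$ are unknown. A \emph{common pass} at $z\in\R^d$ returns $g_i(z)$ and a subgradient of $g_i$ at $z$ for every $i$. This is the information produced while a full function value and gradient are being computed. Every subgradient of $g_i$ at $z$ has the form $va_i$ with $v\in\partial\phi_i(a_i^Tz)$, so the lower model $m$ can still be formed.

A single random line can serve all the losses. Given $\beta\in(0,1)$, set $\Gamma=2n/\beta$, draw $w\sim N(0,I_d)$ once, and make the initial pass. In iteration $j$, make common passes at $x_j$ and at $x_j\pm sw$ for all dyadic scales $s\in[\epsilon/(8G\Gamma),\,2R\Gamma]$. Then set
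\begin{equation}\label{eq:blind}
\tilde x_j\in\argmin m,\qquad x_{j+1}=\tfrac12(x_j+\tilde x_j).
\end{equation}

\begin{theorem}\label{thm:blind}
Under Assumption~\ref{as:main} with $k=1$, with probability at least $1-\beta$, iteration \eqref{eq:blind} finds an $\epsilon$-optimal point in
\[
O\Big(\log\frac{GR}{\epsilon}\,\log\frac{nGR}{\beta\epsilon}\Big)
\]
common passes.
\end{theorem}
\begin{proof}
For a standard normal $Z$, each of the events $|Z|<1/\Gamma$ and $|Z|>\Gamma$ has probability at most $1/\Gamma$. So with probability at least $1-\beta$ we have $\|a_i\|/\Gamma\le|a_i^Tw|\le\Gamma$ for all $i$. Assume this holds, and let $t=a_i^Tx_j$ and $u=a_i^T(\tilde x_j-x_j)$.

If $|u|\ge\epsilon/(4G)$, then $\rho=|u|/|a_i^Tw|$ lies in $[\epsilon/(4G\Gamma),2R\Gamma]$. The dyadic scale in $(\rho/2,\rho]$ therefore provides a query of $\phi_i$ at $t+\theta u$ with $\theta\in(1/2,1]$, and \eqref{eq:transfer} holds for $\alpha=1/2$ with no error term. If $|u|<\epsilon/(4G)$, it holds with error at most $\epsilon/4$. Averaging gives
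\[
f(x_{j+1})-f^*\le\tfrac12\big(f(x_j)-f^*\big)+\epsilon/4 .
\]
By \eqref{eq:init}, $\lceil\log_2(4GR/\epsilon)\rceil$ iterations suffice.
\end{proof}

\begin{remark}
The hard functions of \cite{ASS} are sums of univariate functions of hidden linear forms. Theorem~\ref{thm:blind} does not contradict that lower bound, which concerns deterministic methods. Our probes are random, and they may lie far outside $\dom h$.
\end{remark}

\section{A Polynomial Lower Bound for Three Predictors}\label{sec:lower}
An oracle is \emph{local} if its answer to $(i,t)$ depends only on $i$, $t$ and the restriction of $\phi_i$ to an arbitrarily small neighborhood of $t$. For example, it may return all derivatives of $\phi_i$ at $t$.

\begin{theorem}\label{thm:three}
For every sufficiently large $n$, there are $d\le n$ and matrices $A_1,\dots,A_n\in\R^{3\times d}$ with $\|A_i\|\le1$ for which the following holds. Let $h$ be the indicator of the unit ball. Consider any randomized algorithm that knows these matrices and makes fewer than $n^{1/22}$ rounds of queries to a local oracle. Then there are convex $C^\infty$ losses, with first three derivatives bounded by $1$, on which its output is $n^{-11}$-optimal with probability at most $1/4$.
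\end{theorem}

Unused predictors can be added, so the theorem covers every $k\ge3$. In terms of accuracy alone, it gives a lower bound of $\epsilon^{-\Omega(1)}$ passes.

We hide a path in a layered graph. Whether an edge is open is recorded only as a slight bias in many random marks, each stored in a different loss. Each loss stores marks of many edges, but a query reveals only a constant number of them. An algorithm can thus test only a small fraction of the edges, and it has to follow the path. The main task is to make a \emph{convex} objective enforce that path.

\subsection{The Construction}
Set $K=\lceil n^{1/22}\rceil$ and $L=\lceil\log_2n\rceil$. Let $M$ be the smallest power of two with $M\ge K^2L^4$, and let $p$ be the largest power of two with $8KLp^2\le n$. Put
\[
J=\log_2(Mp),\qquad H=KJ,\qquad\gamma=L/\sqrt p .
\]
We have $p=\Theta(n^{21/44}L^{-1/2})$, whereas $K^2M^4L^2=O(n^{20/44}L^{18})$. For large $n$, therefore,
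\begin{equation}\label{eq:par}
p\ge K^2M^4L^2,\qquad n<32KLp^2,\qquad J\le L,\qquad L\ge64,\qquad\gamma\le1/4 .
\end{equation}

\textbf{The path.} An \emph{edge} is a triple $e=(l,\sigma,b)$ with layer $l\in\{1,\dots,H\}$, state $\sigma\in\{0,1\}^J$ and bit $b$. Its \emph{head} is the state obtained by deleting the first bit of $\sigma$ and appending $b$. Draw independent uniform bits $\pi(l,\sigma)$. The edge $(l,\sigma,b)$ is \emph{open} if $b=\pi(l,\sigma)$, and \emph{closed} otherwise. Starting from the all-zero state $\sigma_0$, define
\[
b_l=\pi(l,\sigma_{l-1}),\qquad e_l=(l,\sigma_{l-1},b_l),\qquad\bar e_l=(l,\sigma_{l-1},1-b_l),
\]
and let $\sigma_l$ be the head of $e_l$.

\textbf{The blocks.} Identify $\{0,1\}^J$ with $\{1,\dots,M\}\times\mathbb F$, where $\mathbb F$ is the field with $p$ elements. The \emph{label} $c(e)\in\{1,\dots,M\}$ of an edge is the first coordinate of its state. Fix distinct $\omega_1,\dots,\omega_M\in\mathbb F$. For each layer $l$, each bit $b$ and each $\alpha,\beta\in\mathbb F$, form the \emph{block}
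\[
B=\big\{(l,(c,\alpha+\beta\omega_c),b):c=1,\dots,M\big\}.
\]
A block lies in one layer and contains one edge of each label. Each edge lies in exactly $p$ blocks. Two distinct edges share at most one block, since two points determine a line.

\textbf{The marks.} Given $\pi$, draw independent \emph{marks} $\zeta_{B,c}\in\{0,\frac12\}$. The mark $\zeta_{B,c}$ belongs to the edge of $B$ with label $c$. It equals $\frac12$ with probability $\frac12-\gamma$ if that edge is open, and with probability $\frac12+\gamma$ if it is closed. Let $Z_e=\sum_{B\ni e}\zeta_{B,c(e)}$, and let $\mathcal E$ be the event that
\[
Z_{e_l}\le p/4\quad\text{and}\quad Z_{\bar e_l}\ge p/4+\gamma p/4\qquad\text{for all }l .
\]
Given $\pi$, these sums have means $p/4-\gamma p/2$ and $p/4+\gamma p/2$. Hoeffding's inequality gives
\begin{equation}\label{eq:good}
\Pr(\mathcal E^c)\le2H\exp(-\gamma^2p/2)=2H\exp(-L^2/2).
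\end{equation}

\textbf{The objective.} The vector $\xi=(y,o)$ has a coordinate $y_e$ for each edge and a coordinate $o_B$ for each block. Block $B$ has the three predictors
\[
w_B=\sum_{e\in B}y_e,\qquad t_B=\sum_{e\in B}c(e)y_e,\qquad r_B=o_B+\sum_{e\in B}c(e)^2y_e,
\]
and the convex $2M^2$-Lipschitz loss
\[
\chi_B(w,t,r)=\Big[\max_{1\le c\le M}\big\{2ct-c^2w+\zeta_{B,c}[w-1/p]_+\big\}-r\Big]_+ .
\]
The predictors are chosen so that
\begin{equation}\label{eq:square}
2ct_B-c^2w_B-r_B=-o_B-\sum_{e\in B}(c-c(e))^2y_e .
\end{equation}
Let $F(\xi)$ be the sum of all terms $\chi_B(w_B,t_B,r_B)$ and of the violations $[\text{left side}-\text{right side}]_+$ of the following inequalities:
\begin{align}
0&\le y_e&&\text{for each edge }e,\label{eq:k1}\\
\textstyle\sum_{e\text{ in layer }l}y_e&\le1&&\text{for each layer }l,\label{eq:k2}\\
1&\le y_{(1,\sigma_0,0)}+y_{(1,\sigma_0,1)},\label{eq:k3}\\
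y_e&\le y_{(l+1,\sigma,0)}+y_{(l+1,\sigma,1)}&&\text{for each $e$ in layer $l<H$, with head }\sigma,\label{eq:k4}\\
\textstyle\sum_{B\ni e}o_B&\le\tfrac p4y_e+\tfrac12&&\text{for each edge }e.\label{eq:k5}
\end{align}
Each violation is a fixed $1$-Lipschitz convex function of one predictor. The number of terms is at most $2Hp^2+6HMp+H+1\le8Hp^2\le n$, and the dimension is $d=2HMp+2Hp^2\le n$. None of the predictors depends on $\pi$ or on the marks.

\subsection{Analysis of the Near-Minimizers}
\begin{proposition}\label{prop:path}
On the event $\mathcal E$, the following hold.
\begin{itemize}
\item[(a)] There is $\xi^\circ$ with $F(\xi^\circ)=0$ and $\|\xi^\circ\|\le n$.
\item[(b)] If $F(y,o)\le1/8$, then $e_H$ is the unique edge that maximizes $y_e$ in layer $H$.
\end{itemize}
\end{proposition}
\begin{proof}
(a) Let $y$ be the indicator of $\{e_1,\dots,e_H\}$. Set $o_B=\zeta_{B,c(e_l)}$ if $B$ contains a path edge $e_l$, and $o_B=0$ otherwise. All coordinates lie in $[0,1]$, which gives the norm bound.

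If $B$ contains no path edge, its predictors and its loss are zero. If it contains $e_l$, then by \eqref{eq:square} the term of label $c$ in $\chi_B$, including $-r_B$, is at most
\[
\zeta_{B,c}-\zeta_{B,c(e_l)}-(c-c(e_l))^2\le0 .
\]
Inequalities \eqref{eq:k1}--\eqref{eq:k4} clearly hold. For $e=e_l$, the left side of \eqref{eq:k5} is $Z_{e_l}\le p/4$. Any other edge shares at most one block with the path edge of its layer, so its left side is at most $\frac12$.

(b) All terms of $F$ are nonnegative, so any subset of them sums to at most $1/8$. From \eqref{eq:k1} and \eqref{eq:k2},
\begin{equation}\label{eq:mass}
\sum_{e\text{ in layer }l}[y_e]_+\le9/8\qquad\text{for every }l .
\end{equation}
Fix $e=\bar e_l$ and $c=c(e)$. For another edge $e'$ of a block $B\ni e$, the number $\zeta_{B,c}-(c-c(e'))^2$ lies in $[-M^2,0]$. Keeping only label $c$ in $\chi_B$, and using \eqref{eq:square} and $[w-1/p]_+\ge w-1/p$, we get
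\[
\chi_B(w_B,t_B,r_B)\ge\zeta_{B,c}\,y_e-\frac1{2p}-o_B-M^2\sum_{e'\in B\setminus\{e\}}[y_{e'}]_+ .
\]
Sum this over the $p$ blocks that contain $e$. Each $e'$ occurs at most once, so \eqref{eq:mass} applies. Adding the violation of \eqref{eq:k5} cancels the variables $o_B$ and yields
\[
\tfrac18\ge(Z_e-p/4)\,y_e-1-\tfrac98M^2 .
\]
Thus $(Z_e-p/4)y_e\le2M^2$. By $\mathcal E$ and \eqref{eq:par},
\[
y_{\bar e_l}\le\frac{8M^2}{\gamma p}\le\frac{8}{KL^2},\qquad\sum_{l=1}^Hy_{\bar e_l}\le\frac8L\le\frac18 .
\]
Now add \eqref{eq:k3} and the inequalities \eqref{eq:k4} for $e_1,\dots,e_{H-1}$. Their total violation is at most $1/8$, so
\[
y_{e_H}\ge1-\tfrac18-\sum_ly_{\bar e_l}\ge\tfrac34 .
\]
By \eqref{eq:mass}, every other edge of layer $H$ has $y_e\le3/8$.
\end{proof}

\subsection{Complexity of Finding the Path}
We first show that a query reveals few marks.

\begin{lemma}\label{lem:local}
For every $z\in\R^3$ there is a set of at most four labels, independent of the marks, such that the marks of $B$ with these labels determine $\chi_B$ on the ball of radius $1/(8Mp)$ around $z$.
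\end{lemma}

\begin{proposition}\label{prop:chase}
Suppose an algorithm reads marks in at most $K-1$ adaptive batches of size at most $4n$, and then names an edge. The probability that it names $e_H$ is at most $2^{-J}+32/\sqrt L$.
\end{proposition}
\begin{proof}
By conditioning on its random seed, we may assume that the algorithm is deterministic. We may also assume that it never reads a mark twice.

Generate $\pi$ as follows. Draw independent uniform bits $b_1,\dots,b_H$, which determine the path, and an independent uniform table $\pi'$. Let $\pi$ agree with $\pi'$, except that $\pi(l,\sigma_{l-1})=b_l$ for every $l$. This gives $\pi$ the correct distribution. Draw each mark at the moment it is read, and let $\mathbb P$ be the joint law of $(b_l)_l$, $\pi'$ and the transcript.

Define a second law $\mathbb Q$ by one change: in batch $\tau$, marks in layers $l>\tau J$ are drawn using $\pi'$ instead of $\pi$. By induction, under $\mathbb Q$ the transcript of the first $\tau$ batches is independent of $(b_l)_{l>\tau J}$. The edge $e_H$ determines the last $J$ bits of the path, whose indices exceed $(K-1)J$. So under $\mathbb Q$ the algorithm names $e_H$ with probability at most $2^{-J}$.

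Call a reading in batch $\tau$ \emph{premature} if its mark belongs to $e_l$ or $\bar e_l$ with $l>\tau J$. Only premature readings can have different conditional laws under $\mathbb P$ and $\mathbb Q$. The Kullback--Leibler divergence of such a reading is at most
\[
2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2 .
\]
The requests in batch $\tau$ are determined by the first $\tau-1$ batches. For $l>\tau J$, the state $\sigma_{l-1}=(b_{l-J},\dots,b_{l-1})$ consists of bits with indices above $(\tau-1)J$. Under $\mathbb Q$ it is therefore uniform and independent of these requests, and each reading is premature with probability at most $2^{-J}=1/(Mp)$. The chain rule and \eqref{eq:par} give
\[
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{4nK\cdot16\gamma^2}{Mp}=\frac{64nKL^2}{Mp^2}\le\frac{2048K^2L^3}{M}\le\frac{2048}{L}.
\]
By Pinsker's inequality, the total variation distance is at most $32/\sqrt L$.
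\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
After padding with zero rows and zero losses, write $F(\xi)=\sum_{i=1}^n\chi_i(\hat A_i\xi)$, where each $\chi_i$ is convex and $2M^2$-Lipschitz on $\R^3$. Frobenius norms give $\|\hat A_i\|\le\max\{2M^{5/2},\sqrt{2Mp},p\}\le n$.

Let $\rho=1/(64nM^2)$. Let $\tilde\chi_i$ be the convolution of $\chi_i$ with a fixed smooth probability density, rescaled to be supported in the ball of radius $\rho$. Then $\tilde\chi_i$ is convex and smooth. Its first three derivatives are $O(M^2\rho^{-2})=O(n^2M^6)$, which is at most $n^3$ for large $n$. The corresponding sum $\tilde F$ satisfies $|\tilde F-F|\le2nM^2\rho=1/32$. Set
\[
A_i=\hat A_i/n,\qquad\phi_i(z)=n^{-9}\tilde\chi_i(n^2z).
\]
Then $\|A_i\|\le1$, the first three derivatives of $\phi_i$ are bounded by $1$, and $g(x)=n^{-10}\tilde F(nx)$.

Suppose that $\mathcal E$ holds and that $x$ is $n^{-11}$-optimal. The point $\xi^\circ/n$ is feasible, so
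\[
F(nx)\le F(\xi^\circ)+\tfrac2{32}+\tfrac1n\le\tfrac18 .
\]
By Proposition~\ref{prop:path}(b), $e_H$ can then be read off from $x$.

Since $2\rho\le1/(8Mp)$, Lemma~\ref{lem:local} shows that any query to a local oracle can be answered by reading at most four marks, chosen from the query alone. An algorithm with fewer than $n^{1/22}$ rounds is thus simulated by at most $K-1$ batches of at most $4n$ readings. By Proposition~\ref{prop:chase} and \eqref{eq:good}, its success probability on the random instance is at most
\[
2^{-J}+32/\sqrt L+2H\exp(-L^2/2).
\]
This is below $1/4$ for large $n$, so the same bound holds for some fixed choice of the marks.
\end{proof}

\appendix
\section{Proofs of the Technical Lemmas}
\subsection*{Proof of Lemma~\ref{lem:transfer}}
By convexity and $\psi\le\phi$,
\[
\phi(t+\alpha u)\le\Big(1-\frac\alpha\theta\Big)\phi(t)+\frac\alpha\theta\,\phi(q),
\qquad
\psi(q)\le(1-\theta)\phi(t)+\theta\psi(t+u).
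\]
Write $\phi(q)=\psi(q)+(\phi(q)-\psi(q))$ in the first inequality and substitute the second. Since $\alpha/\theta\le1$, this gives \eqref{eq:transfer}. For the last statement take $\theta=\alpha$, and note that $\phi-\psi$ is $2G$-Lipschitz and vanishes at $t$. \qed

\subsection*{Proof of Lemma~\ref{lem:sweep}}
The function $\Phi$ is convex, $2G$-Lipschitz and at least $\epsilon$. Let $\tau_0<\dots<\tau_N$ be the queried parameters. Let $\Phi_l=\Phi(\tau_l)$, and let $-\sigma_l\in\partial\Phi(\tau_l)$ be the observed slope.

For $l<N$ we have $\sigma_l>0$ and $\Phi_l/(13\sigma_l)\le\lambda$. Consequently
\[
\frac{\epsilon}{13\lambda}\le\sigma_l\le2G,\qquad\epsilon\le\Phi_l\le26G\lambda .
\]
For $l+1<N$, convexity gives $\sigma_{l+1}\le\sigma_l$ and
\[
\Phi_l\ge\Phi_{l+1}+\sigma_{l+1}\frac{\Phi_l}{13\sigma_l}.
\]
So both sequences are nonincreasing for $l<N$, and at each step either $\sigma_{l+1}\le\sigma_l/2$ or $\Phi_{l+1}\le\frac{25}{26}\Phi_l$. Hence $N=O(\log(GR/\epsilon))$.

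Let $\tau^*$ minimize $\Phi$ on $[0,\lambda]$. Take $\tau\in[0,\tau^*]$ and $q=z(\tau)$, and let $\tau_l$ be the last queried parameter with $\tau_l\le\tau$. Then $\Phi(\tau)\le\Phi_l$. Moreover, either $\sigma_l\le0$ or $\tau-\tau_l<\Phi_l/(13\sigma_l)$. In both cases the tangent at $z(\tau_l)$ shows that
\[
\psi(q)-\ell(q)+\epsilon\ge\Phi_l-\sigma_l(\tau-\tau_l)\ge\tfrac{12}{13}\Phi_l\ge\tfrac{12}{13}\big(\phi(q)-\ell(q)+\epsilon\big).
\]
This rearranges to \eqref{eq:sweep}. The sweep from the other end covers $[\tau^*,\lambda]$ in the same way. \qed

\subsection*{Proof of Lemma~\ref{lem:local}}
Define the functions
\[
P(w,t)=\max_c\{2ct-c^2w\},\qquad Q_c(w,t)=2ct-c^2w+\tfrac12[w-1/p]_+,
\]
which do not depend on the marks. The inner maximum in $\chi_B$ is the maximum of $P$ and of those $Q_c$ for which $\zeta_{B,c}=\frac12$. Call a label $c$ \emph{visible} at $(w,t)$ if $Q_c(w,t)>P(w,t)$. Only the marks of visible labels affect the value of $\chi_B$. It therefore suffices to show that, apart from $1$ and $M$, at most two labels are visible somewhere in the ball.

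Suppose that $1<c<M$ is visible at $(w,t)$. Then $w>1/p$. Comparing $Q_c$ with the terms $c+1$ and $c-1$ of $P$ gives
\[
2t-(2c+1)w<w/2,\qquad-2t+(2c-1)w<w/2,
\]
that is, $|t/w-c|<3/4$. In particular $|t/w|\le M$. Suppose that $1<c'<M$ is visible at a point of the ball with first two coordinates $(w',t')$. The ball has diameter $1/(4Mp)$, so
\[
\Big|\frac{t'}{w'}-\frac tw\Big|=\frac{|(t'-t)-(t/w)(w'-w)|}{w'}\le p\cdot\frac{1+M}{4Mp}\le\frac12 .
\]
Hence $|c-c'|<2$, which leaves at most two such labels. \qed

\end{document}
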